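# On the largest shadow of a parallelohedron and the convergence of block Jacobi for polyhedral discontinuous Galerkin discretizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the block Jacobi method for implicit upwind discontinuous Galerkin discretizations of constant-velocity advection on periodic meshes in three dimensions. Meshes are compared at equal mean element volume, in the worst flow direction. Among all meshes formed by lattice translates of one convex element, we prove that the rhombic dodecahedron is the unique best element. This holds at every time step for piecewise constants, and in the limit of large time steps for every fixed degree. The proof rests on a sharp geometric inequality: a convex body of unit volume that tiles space by translations has a shadow of area at least $\sqrt5/2^{2/3}\approx1.4086$. We also construct a nonconvex element for which the corresponding constant is about $1.3845$, and prove that no periodic mesh with the same connectivity goes below $\sqrt3/2^{1/3}\approx1.3747$.

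## 1. Introduction

The discontinuous Galerkin (DG) method couples elements only through fluxes, so it leaves the element shape almost free. In an implicit scheme, this freedom can be used to speed up the linear solver. Pazner and Persson [10] applied a von Neumann analysis to the block Jacobi method on four planar meshes with elements of equal area. For degrees up to two, hexagons gave the smallest worst-case spectral radius. They listed three space dimensions as a direction for future work. Fourier analyses of the same iteration also appear in neutron transport [11].

Such a comparison leaves open how much a better shape could gain. In three dimensions, the convex bodies that tile by translations are the *parallelohedra*. They have five combinatorial types and, up to similarity, ten parameters. The natural successor of the hexagon is the truncated octahedron. Among parallelohedra of given volume it has the least mean width, by a theorem of Lángi [5]. It also has the least surface area, as Hales and Song [4] and Cesaroni and Novaga [1] recently proved.

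We show that block Jacobi selects a different shape. For piecewise constants at any time step, and for fixed degree at large time steps, the relevant quantity is the area $W$ of the largest orthogonal projection of the element. We prove that every parallelohedron of unit volume satisfies

$$W\ \ge\ W_*:=\frac{\sqrt5}{2^{2/3}}\approx1.4086,$$

with equality only for the rhombic dodecahedron. Throughout, *rhombic dodecahedron* and *truncated octahedron* mean the Voronoi cells of the face-centered and body-centered cubic lattices, up to similarity.

The largest projection of a convex tile has been studied in high dimensions. There Novaga and Song [9] answered a question of Naor and Regev [8] by constructing $\mathbb Z^n$-tiles with projections of size $O(\sqrt{\log n})$. In three dimensions, the best lower bound that we can derive from earlier work is $W\ge1.3286$, from [1, 4] and Cauchy's formula. We use the same zonotope coordinates and spanning-tree probabilities as [1, 4]. The main new step is Lemma 3.6, which bounds the largest projection, uniformly over volume-preserving affine maps, in terms of three of these probabilities.

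The margin over the truncated octahedron is only 0.6%, but the margin over standard elements is substantial. At large time steps, cubes need at least 22% more iterations, and every periodic mesh of equal-volume tetrahedra needs at least 27% more. We also show that, for piecewise constants, the optimality fails if either convexity or the restriction to one element is dropped.

Section 2 fixes the discretization and the measure of convergence. Section 3 reduces the convergence rate to geometry and proves the sharp bound. Section 4 treats nonconvex, two-element and unstructured meshes.

## 2. Numerical methods

### 2.1. The discontinuous Galerkin formulation

A *mesh* is a tiling of $\mathbb R^3$ by Lipschitz polyhedra, not necessarily convex, that is invariant under a lattice $\Gamma$. Its *generating pattern* $G$ consists of one element from each $\Gamma$-orbit, $n_G<\infty$ elements in all. A *face* is a planar polygon shared by two elements. We scale every mesh to have mean element volume one.

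We discretize $u_t+\beta\cdot\nabla u=0$, with $\beta$ a constant unit vector, using polynomials of total degree at most $p$ on each element and the upwind flux. Let $\partial_{\rm in}K$ and $\partial_{\rm out}K$ be the parts of $\partial K$ where $\beta\cdot n<0$ and $\beta\cdot n>0$. Let $u^+$ denote the exterior trace. We define matrices $\mathbf M$, $\mathbf L_0$ and $\mathbf C$ by the respective element forms

$$\int_K u\bar v,\qquad \int_K(\beta\cdot\nabla u)\bar v+\int_{\partial_{\rm in}K}|\beta\cdot n|\,u\bar v,\qquad \int_{\partial_{\rm in}K}|\beta\cdot n|\,u^+\bar v .$$

### 2.2. Temporal integration and the block Jacobi method

A backward Euler step of size $k$ has system matrix $\mathbf M+k(\mathbf L_0-\mathbf C)$. With one block per element, the Jacobi iteration matrix is

$$\mathbf R=(k^{-1}\mathbf M+\mathbf L_0)^{-1}\mathbf C .$$

As in [10], we restrict $\mathbf R$ to waves satisfying $u(x+\gamma)=e^{i\xi\cdot\gamma}u(x)$ for $\gamma\in\Gamma$. Let $\varrho_p(k)$ be the supremum of its spectral radius over all $\beta$ and $\xi$, and set

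$$N_p(k)=-1/\log\varrho_p(k).$$

This is the asymptotic number of iterations needed, in the worst case, to reduce the error by a factor $e$. The ratios of logarithms tabulated in [10] are ratios of the planar version of $N_p(k)$.

## 3. Jacobi analysis

Define the flux through an element, its mean, and the worst-case mean by

$$w_K(\beta)=\frac12\int_{\partial K}|\beta\cdot n|,\qquad w(\beta)=\frac1{n_G}\sum_{K\in G}w_K(\beta),\qquad W=\max_{|\beta|=1}w(\beta).$$

The inflow and the outflow of $K$ both equal $w_K(\beta)$. If $K$ is convex, then $w_K(\beta)$ is the area of its projection onto $\beta^\perp$.

The *area vector* of a polygon is its unit normal times its area. We will repeatedly use the identity

$$\max_{|\beta|=1}\sum_j|a_j\cdot\beta|=\max_{\pm}\Big|\sum_j\pm a_j\Big|. \tag{1}$$

### 3.1. Von Neumann analysis

We begin with piecewise constants. The lower bound below is an instance of the Friedland–Karlin inequality [3], and we include the short argument.

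**Proposition 3.1.** *For every mesh and every $k>0$,*

$$\varrho_0(k)\ge\frac{kW}{1+kW}.$$

*Equality holds if all elements have volume one and the same function $w_K$.*

*Proof.* Fix $\beta$ and put $d_K=kw_K/(|K|+kw_K)$. For every $\xi$, the absolute values of the entries in row $K$ of $\mathbf R$ sum to at most $d_K$. This gives the upper bound in the equality case.

For $\xi=0$ we have $\mathbf R=\operatorname{diag}(d_K)\mathbf P$, where $\mathbf P_{KK'}$ is the fraction of the inflow of $K$ that comes from translates of $K'$. The matrix $\mathbf P$ is stochastic. Since inflow equals outflow, $\nu_K=w_K/(n_Gw)$ is a stationary distribution.

The number $\nu^T\mathbf R^j\mathbf 1$ is the expected product of $j$ consecutive values of $d$ along the stationary Markov chain. By Jensen's inequality it is at least $\exp(j\sum\nu_K\log d_K)$. Hence the spectral radius is at least

$$\exp\Big(\sum\nu_K\log d_K\Big)\ge\Big(\sum\nu_K/d_K\Big)^{-1}=\frac{kw}{1+kw}.$$

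Maximizing over $\beta$ completes the proof. ∎

The planar version of this formula, at the smallest time step used in [10], gives the ratio $1.1289$ between squares and hexagons. This agrees with Table 1 there.

For higher degrees we need one definition. A mesh with $G=\{K\}$ is *transversal* if, for every $\beta$, the space $\mathbb R^3$ is spanned by those $\gamma$ for which $K$ and $K+\gamma$ share a face with $\beta\cdot n\ne0$.

**Proposition 3.2.** *For every mesh and every fixed $p$,*

$$\liminf_{k\to\infty}N_p(k)/k\ge W.$$

*For a transversal one-element mesh, $N_p(k)/k\to W$.*

*Proof.* An eigenpair $(\mu,u)$ with $\mu\neq0$ satisfies

$$k^{-1}\int_Ku\bar v+\int_K(\beta\cdot\nabla u)\bar v+\int_{\partial_{\rm in}K}|\beta\cdot n|\,(u-\mu^{-1}u^+)\bar v=0 \tag{2}$$

for every $K$ and every test polynomial $v$. Let $\|\cdot\|$ be the $L^2$ norm on $G$. Let $\|\cdot\|_{\rm in}$ and $\|\cdot\|_{\rm out}$ be the $L^2$ norms, with weight $|\beta\cdot n|$, on the inflow and outflow boundaries of its elements. Periodicity of $|u|$ gives $\|u^+\|_{\rm in}=\|u\|_{\rm out}$. Setting $v=u$, taking real parts and summing over $G$, we obtain

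$$2k^{-1}\|u\|^2+\|u-\mu^{-1}u^+\|_{\rm in}^2=(|\mu|^{-2}-1)\|u\|_{\rm out}^2 . \tag{3}$$

*Lower bound.* Take $\xi=0$ and a direction $\beta$ parallel to no face. Put $\varepsilon=1/k$.

If $\mathbf L_0u=0$, testing with $u$ shows that $u$ vanishes on each $\partial K$. Testing with $\beta\cdot\nabla u$ then gives $\beta\cdot\nabla u=0$, so $u=0$. Thus $\mathbf R(\varepsilon)$ is analytic near $\varepsilon=0$.

The matrix $\mathbf R(0)$ fixes the constants. Conversely, suppose $\mathbf R(0)u=u$. By (3), $u$ has no jumps, and by (2), $\beta\cdot\nabla u=0$. Two polynomials that are constant along $\beta$ and agree on a face not parallel to $\beta$ are identical. So $u$ is a single periodic polynomial, and hence a constant.

Define

$$\phi(u)=\sum_{K\in G}\int_{\partial_{\rm out}K}|\beta\cdot n|\,u.$$

Testing either $\mathbf L_0u$ or $\mathbf Cu$ with the constant $1$ gives $\phi(u)$, so $\phi\circ\mathbf R(0)=\phi$. Since $\phi(1)>0$, the eigenvalue $1$ is algebraically simple. It therefore continues to an analytic eigenpair with $u=1+O(\varepsilon)$.

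Setting $v=1$ in (2) gives $\varepsilon\int_Gu=(\mu^{-1}-1)\phi(u)$, whence

$$\mu^{-1}=1+\varepsilon/w(\beta)+O(\varepsilon^2).$$

Thus $\liminf N_p(k)/k\ge w(\beta)$ for a dense set of directions. Continuity of $w$ gives the lower bound.

*Upper bound.* Suppose that $\limsup N_p(k)/k>W$. Then there are $k_j\to\infty$ and eigenpairs $(\mu_j,u_j)$, with parameters $\beta_j,\xi_j$, such that

$$\|u_j\|=1,\qquad k_j(|\mu_j|^{-2}-1)\to\tau<2/W.$$

Reduce $\xi_j$ modulo the reciprocal lattice and pass to a subsequence on which all the data converge. The limits satisfy $|\mu|=1$ and $\|u\|=1$. By (3), we have $\tau\|u\|^2_{\rm out}\ge2$, and $u=\mu^{-1}u^+$ on the inflow faces. By (2), $\beta\cdot\nabla u=0$.

Let $f$ be the polynomial $u|_K$. On an inflow face shared with $K+\gamma$ we have $f(x)=cf(x-\gamma)$ with $|c|=1$. As before, this identity extends to all of $\mathbb R^3$. Hence $f$ is bounded on each set $x+\mathbb Z\gamma$, and so it is constant in the direction $\gamma$.

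An outflow face with offset $\gamma$ is a translate of an inflow face with offset $-\gamma$. Transversality therefore makes $f$ constant. Then $\|u\|_{\rm out}^2=w(\beta)\le W$, so $\tau\ge2/W$, a contradiction. ∎

In a lattice Voronoi mesh the offsets are normal to the faces. Transversality can then fail only if two planes through the origin contain all the offsets.

- For the rhombic dodecahedron, the offsets have the six edge directions of a tetrahedron. A plane contains at most three of them, and two planes that each contain three have one in common.
- For the truncated octahedron, the offsets have seven directions, of which a plane contains at most three.

Both meshes are therefore transversal.

### 3.2. 3D analysis

We now minimize $W$ over all convex elements.

**Theorem 3.3.** *Let $K$ be a convex body of volume one that tiles $\mathbb R^3$ by translations. The largest area $W$ of an orthogonal projection of $K$ satisfies*

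$$W^6\ge\frac{125}{16}=W_*^6 .$$

*Equality holds if and only if $K$ is a rhombic dodecahedron.*

Write $N_p^*$ for the iteration count of the rhombic dodecahedral mesh. Theorem 3.3 and the two propositions immediately give the following.

**Corollary 3.4.** *The rhombic dodecahedral mesh has $\varrho_0(k)=kW_*/(1+kW_*)$, and $N_p^*(k)/k\to W_*$ for each fixed $p$. On a mesh of lattice translates of any other convex element,*

$$N_0(k)>N_0^*(k)\quad\text{for all }k>0,$$

*and*

$$\liminf_{k\to\infty}\frac{N_p(k)}{N_p^*(k)}\ge\frac W{W_*}>1\quad\text{for each fixed }p.$$

The rest of this section proves Theorem 3.3.

#### 3.2.1. Coordinates

Let

$$z_0=(1,1,1),\quad z_1=(1,-1,-1),\quad z_2=(-1,1,-1),\quad z_3=(-1,-1,1),$$

and put $g_{ij}=(z_i-z_j)/2$. By the Venkov–McMullen theorem [7] and Fedorov's classification (see [5, §2] or [1]), every convex body that tiles $\mathbb R^3$ by translations is a translate of

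$$K=A\sum_{0\le i<j\le3}[0,\rho_{ij}g_{ij}],\qquad\rho_{ij}\ge0,\quad|\det A|=1 .$$

We regard the $\rho_{ij}$ as edge weights on the complete graph with vertices $0,1,2,3$. The weight of a spanning tree is the product of its edge weights.

There are sixteen spanning trees. Four are stars, with total weight $T_0$. Each of the other twelve is a path containing exactly one perfect matching. Let $T_m$, for $m=1,2,3$, be the total weight of the paths that contain both the edge $0m$ and its opposite edge. For example,

$$T_1=\rho_{01}\rho_{23}(\rho_{02}+\rho_{13}+\rho_{03}+\rho_{12}).$$

With $T=T_0+T_1+T_2+T_3$, put

$$s=T_0/T,\qquad\ell_m=T_m/T,\qquad\text{so that}\quad s+\ell_1+\ell_2+\ell_3=1 .$$

Three of the vectors $g_{ij}$ have determinant $\pm2$ if their edges form a tree, and zero otherwise. The volume formula for zonotopes gives $|K|=2T$, so $T=1/2$.

For distinct $i,j,l,r$ we have $g_{ij}\times g_{il}=\pm z_r$. The cross product of $g_{0m}$ with the vector of the opposite edge is $\pm2e_m$. With $Y=A^{-T}$, the area vectors of the facets of $K$ are therefore the nonzero vectors among $\pm a_i$ and $\pm y_m$, where

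$$a_i=q_iYz_i\quad(0\le i\le3),\qquad y_m=t_mYe_m\quad(1\le m\le3).$$

Here $q_i$ is the sum of the pairwise products of the weights on the triangle opposite $i$, and

$$t_1=2\rho_{01}\rho_{23},\qquad t_2=2\rho_{02}\rho_{13},\qquad t_3=2\rho_{03}\rho_{12}.$$

By (1), $W$ is the greatest length of a signed sum of the seven vectors $a_i,y_m$.

Finally, let $B=\sum\rho_{ij}g_{ij}g_{ij}^T$ and $Q=\operatorname{adj}B$. As in [1, 4], the Cauchy–Binet formula gives $\det B=4T=2$ and

$$Q=\sum_iq_iz_iz_i^T+2\sum_mt_me_me_m^T . \tag{4}$$

We have $Q^{-1}=B/(4T)$ and $B_{11}=\rho_{02}+\rho_{13}+\rho_{03}+\rho_{12}$, with similar formulas for $B_{22}$ and $B_{33}$. Hence

$$\det Q=4,\qquad t_m(Q^{-1})_{mm}=\ell_m/2 . \tag{5}$$

#### 3.2.2. Two inequalities

The first lemma restricts the possible values of the $\ell_m$. A product inequality for these same three numbers is also used in [1, §4.1], and we claim no novelty for this step.

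**Lemma 3.5.** *We have $4\ell_1\ell_2\ell_3\le s^2$. Consequently,*

$$\Pi:=(1-\ell_1)(1-\ell_2)(1-\ell_3)\le\tfrac14(1+2s+3s^2). \tag{6}$$

*Proof.* For the first claim we may assume that all weights are positive, since otherwise some $\ell_m$ vanishes. Put $r_m=\sqrt{t_m/2}$. By the arithmetic–geometric mean inequality,

$$T_0=\rho_{01}(\rho_{02}\rho_{03}+\rho_{12}\rho_{13})+\rho_{23}(\rho_{02}\rho_{12}+\rho_{03}\rho_{13})\ge2r_2r_3(\rho_{01}+\rho_{23}).$$

The analogous bounds hold for the other two matchings. Inserting them in the formula for $T_m$ gives, for $\{m,j,l\}=\{1,2,3\}$,

$$x_m:=\frac{T_m}{T_0}\le X_m:=\frac{r_m^2(r_j+r_l)}{2r_1r_2r_3}.$$

Now

$$\frac{s^2}{\ell_1\ell_2\ell_3}=\frac{1+x_1+x_2+x_3}{x_1x_2x_3},$$

and the right side decreases in each variable. At $x=X$ it equals $4$, because

$$1+X_1+X_2+X_3=\frac{(r_1+r_2)(r_2+r_3)(r_3+r_1)}{2r_1r_2r_3}=4X_1X_2X_3 .$$

This proves the first claim.

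Let $E_1=1-s$, $E_2$ and $E_3$ be the elementary symmetric functions of the $\ell_m$. Then $\Pi=s+E_2-E_3$.

If $s\le1/4$, Schur's inequality $4E_1E_2\le E_1^3+9E_3$ gives $E_2\le(1-s)^2/4+3E_3$. Hence $\Pi\le(1+s)^2/4+2E_3$, and (6) follows from $E_3\le s^2/4$.

If $1/4\le s\le1$, we use $\Pi\le(2+s)^3/27$ together with

$$27(1+2s+3s^2)-4(2+s)^3=(4s-1)(5+14s-s^2)\ge0.\qquad∎$$

The second lemma eliminates the matrix $A$ and all dependence on the weights except through $\ell_1,\ell_2,\ell_3$.

**Lemma 3.6.** *Let $c_1,c_2,c_3>0$ have sum one, and let*

$$0\le\omega_m\le\min\{c_m^2,\ (c_m-\ell_m/2)^2\}.$$

*Then*

$$W^6\ge432\prod_{m=1}^3\big(c_m(1-c_m)+\omega_m\big).$$

*Proof.* Put $b_m=YQe_m$. By (4),

$$b_m-y_m=\sum_i(z_i\cdot e_m)\,a_i+y_m,$$

and each coefficient $z_i\cdot e_m$ is $\pm1$. So for $\{m,j,l\}=\{1,2,3\}$, the four vectors $b_m-y_m\pm y_j\pm y_l$ are signed sums of the seven area vectors. Each has length at most $W$. Averaging their squared lengths gives

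$$W^2\ge|b_m|^2-2b_m\cdot y_m+|y_1|^2+|y_2|^2+|y_3|^2 .$$

We multiply by $c_m$, sum over $m$ and complete the squares:

$$W^2\ge\sum_m\Big(c_m(1-c_m)|b_m|^2+|c_mb_m-y_m|^2\Big). \tag{7}$$

By (5), $|\det(b_1,b_2,b_3)|=4$. Define

$$\delta=\frac4{|b_1||b_2||b_3|}\in(0,1].$$

The distance from $b_m$ to the plane spanned by $b_j$ and $b_l$ is $4/|b_j\times b_l|\ge\delta|b_m|$. In the basis $b_1,b_2,b_3$, the vector $y_m$ has coordinates $t_mQ^{-1}e_m$. By (5), its $m$th coordinate is $\ell_m/2$. Therefore

$$|c_mb_m-y_m|^2\ge(c_m-\ell_m/2)^2\delta^2|b_m|^2\ge\omega_m\delta^2|b_m|^2 . \tag{8}$$

Write $\alpha_m=c_m(1-c_m)+\omega_m$ and $\theta_m=\omega_m/\alpha_m$. The hypothesis $\omega_m\le c_m^2$ gives $\theta_m\le c_m$, so $\sum\theta_m\le1$. Consequently

$$\prod_m\big(1-\theta_m(1-\delta^2)\big)\ge1-(1-\delta^2)\sum_m\theta_m\ge\delta^2 . \tag{9}$$

Combining (7), (8), the arithmetic–geometric mean inequality and (9), we find

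$$W^2\ge\sum_m\alpha_m|b_m|^2\big(1-\theta_m(1-\delta^2)\big)\ge3\Big(\delta^2\prod_m\alpha_m|b_m|^2\Big)^{1/3}=3(16\,\alpha_1\alpha_2\alpha_3)^{1/3}. \tag{10}$$

Cubing gives the result. ∎

Whenever $c_m\ge\ell_m/4$, we may take $\omega_m=(c_m-\ell_m/2)^2$. This choice gives

$$\alpha_m=c_m(1-\ell_m)+\ell_m^2/4 . \tag{11}$$

#### 3.2.3. Proof of Theorem 3.3

*Case 1: some $\ell_m$ exceeds $5/8$.* Say $\ell_1>5/8$, so that $\ell_2+\ell_3<3/8$. Take $c=(1/4,3/8,3/8)$ and $\omega_1=0$, and use (11) for $m=2,3$. Then $\alpha_1=3/16$ and

$$\alpha_m=\tfrac38\big(1-\ell_m+\tfrac23\ell_m^2\big)\ge\tfrac38e^{-\ell_m}\qquad(m=2,3).$$

Lemma 3.6 gives

$$W^6\ge\tfrac{729}{64}e^{-3/8}>7.82>\tfrac{125}{16}.$$

*Case 2: all $\ell_m\le5/8$.* Put

$$h_m=\frac{\ell_m^2}{4(1-\ell_m)},\qquad\kappa=\frac{1+h_1+h_2+h_3}3,\qquad c_m=\kappa-h_m .$$

The $c_m$ sum to one. Since $\ell_m\le5/8$,

$$c_m-\frac{\ell_m}4\ge\frac{1-2h_m}3-\frac{\ell_m}4=\frac{4-7\ell_m+\ell_m^2}{12(1-\ell_m)}>0 .$$

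So (11) applies and gives $\alpha_m=\kappa(1-\ell_m)$. Lemma 3.6 becomes $W^6\ge(12\kappa)^3\Pi/4$.

Using $4h_m=(1-\ell_m)^{-1}-1-\ell_m$ and $E_2=\Pi+E_3-s$, we compute

$$12\kappa=s+\sum_m\frac1{1-\ell_m}=s+\frac{1+2s+E_2}{\Pi}=\frac{(1+s)(1+\Pi)+E_3}{\Pi}.$$

The function $(1+\Pi)^3/\Pi^2$ is strictly decreasing on $(0,2]$, and the right side of (6) is at most $3/2$. Hence

$$W^6\ge\frac{(1+s)^3(1+\Pi)^3}{4\Pi^2}\ge\frac{(5+7s+5s^2+3s^3)^3}{16(1+2s+3s^2)^2}. \tag{12}$$

We expand and discard the terms of degree five and higher, which are nonnegative:

$$(5+7s+5s^2+3s^3)^3-125(1+2s+3s^2)^2\ge s\,(25-140s+118s^2+615s^3).$$

The last factor is positive for $0\le s\le1/6$, since then $25-140s>0$. It equals $(5-14s)^2+s^2(615s-78)$, so it is also positive for $s>1/6$. Thus $W^6\ge125/16$, and the inequality is strict if $s>0$.

*The case of equality.* If $W^6=125/16$, we are in Case 2 with $s=0$. Equality in (12) gives $\Pi=1/4$, and Lemma 3.5 gives $\ell_1\ell_2\ell_3=0$. After relabeling,

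$$\ell=(1/2,\,1/2,\,0),\qquad c=(7/24,\,7/24,\,5/12).$$

Here $\omega_1<c_1^2$, so $\sum\theta_m<1$. Equality in (9) then forces $\delta=1$, which means that the $b_m$ are orthogonal. Equality in (8) and (10) gives

$$y_m=\tfrac12\ell_mb_m,\qquad|b_1|^2=|b_2|^2=2|b_3|^2 .$$

The first relation says that $t_3=0$ and that $Qe_m=4t_me_m$ for $m=1,2$. So the symmetric matrix $Q$ is diagonal. By (4), its off-diagonal entries are

$$q_0+q_1-q_2-q_3,\qquad q_0-q_1+q_2-q_3,\qquad q_0-q_1-q_2+q_3.$$

Hence the $q_i$ have a common value $q$, and the diagonal entries give $t_1=t_2=2q$.

It follows that $b_1=8qYe_1$, $b_2=8qYe_2$ and $b_3=4qYe_3$. The vectors $Ye_m$ are therefore orthogonal, with lengths in the ratio $1:1:\sqrt2$. Up to similarity, the area vectors of $K$ are

$$(\pm1,\pm1,\pm\sqrt2),\qquad(\pm2,0,0),\qquad(0,\pm2,0).$$

A rotation by $45^\circ$ about the third axis takes these to the twelve vectors $\pm\sqrt2\,g_{ij}$, which are the area vectors of a rhombic dodecahedron. By Minkowski's uniqueness theorem [12], the area vectors determine a convex polytope up to translation. So $K$ is a rhombic dodecahedron.

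Conversely, the rhombic dodecahedron with vertices $\pm z_i$ and $\pm2e_m$ has volume $16$ and area vectors $\pm2g_{ij}$. By symmetry we may take $\beta_1\ge\beta_2\ge\beta_3\ge0$. Its shadow then has area $8\beta_1+4\beta_2$, with maximum $\sqrt{80}$. Scaling to unit volume gives $W^6=80^3/16^4=125/16$. ∎

## 4. Results for other meshes

### 4.1. Nonconvex elements

DG does not require convex elements, so we next ask what can be gained by bending the faces. Consider the lattice $\mathbb Z^3\cup(\mathbb Z^3+(\frac12,\frac12,\frac12))$ and its Delaunay tetrahedra. All of these are equivalent, under the symmetries of the lattice, to the one with vertices $0$, $e_1$ and $(\frac12,\frac12,\pm\frac12)$.

Fix $0<\eta<1/2$ and mark the following points:

- the midpoint of every edge;
- the barycenter of every tetrahedron;
- the point $(\frac12,\eta,\eta)$ in the triangle with vertices $0,e_1,(\frac12,\frac12,\frac12)$, and the corresponding point in every other triangle.

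These points define a subdivision of barycentric type. Let $K_\eta$ be the union of its small tetrahedra that contain the origin. The lattice translates of $K_\eta$ tile space, so $|K_\eta|=1/2$. The value $\eta=1/8$ gives the truncated octahedron, and $\eta=1/6$ gives the median-dual control volume of vertex-centered finite volume methods.

**Theorem 4.1.** *After scaling to unit volume, the mesh generated by $K_{5/32}$ has*

$$W=\frac{2^{2/3}\sqrt{779}}{32}\approx1.3845<W_* .$$

*It satisfies $N_0(k)<N_0^*(k)$ for all $k>0$. For each fixed $p$, we have $N_p(k)/N_p^*(k)\to W/W_*\approx0.983$ as $k\to\infty$.*

*Proof.* The interface with the neighbor at $e_1$ is planar. It consists of eight triangles of area $\eta/8$, so its area vector is $\eta e_1$.

The interface with the neighbor at $(\frac12,\frac12,\frac12)$ consists of twelve triangles. One of them has vertices $(\frac14,\frac14,\frac14)$, $(\frac12,\eta,\eta)$, $(\frac12,\frac14,0)$, and area vector

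$$\tfrac18\big(\tfrac14-\eta,\ \eta,\ \tfrac14-\eta\big).$$

By symmetry, each of the three cyclic permutations of this vector occurs four times.

For $\eta=5/32$ we obtain

$$64\,w_K(\beta)=10\big(|\beta_1|+|\beta_2|+|\beta_3|\big)+\sum_v|v\cdot\beta|,$$

where $v$ runs over the twelve vectors $(5,\pm3,\pm3)$, $(3,\pm5,\pm3)$ and $(3,\pm3,\pm5)$.

We may assume $\beta_1\ge\beta_2\ge\beta_3\ge0$. Then $v\cdot\beta\ge0$ except possibly for

$$v_0=(3,-5,3),\quad v_1=(5,-3,-3),\quad v_2=(3,-3,-5),\quad v_3=(3,-5,-3).$$

All the other terms together contribute $(40,26,18)\cdot\beta$. Since $v_1\cdot\beta\ge v_2\cdot\beta\ge v_3\cdot\beta$, at most eight sign patterns occur. Table 1 lists the resulting signed sums.

| Signs of $v_1,v_2,v_3$ | Sum with $+v_0$ | Squared length | Sum with $-v_0$ | Squared length |
|---|---|---|---|---|
| $+++$ | $(54,10,10)$ | **3116** | $(48,20,4)$ | 2720 |
| $++-$ | $(48,20,16)$ | 2960 | $(42,30,10)$ | 2764 |
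| $+--$ | $(42,26,26)$ | **3116** | $(36,36,20)$ | 2992 |
| $---$ | $(32,32,32)$ | 3072 | $(26,42,26)$ | **3116** |

*Table 1. Signed sums for the element $K_{5/32}$. The largest values are in bold.*

By (1), $\max w_K=\sqrt{3116}/64$. Dividing by $(1/2)^{2/3}$ gives the stated value of $W$.

Each of the eight interfaces with the neighbors at $(\pm\frac12,\pm\frac12,\pm\frac12)$ has three independent normals. So for every $\beta$ it contains a face with $\beta\cdot n\ne0$, and the mesh is transversal. Propositions 3.1 and 3.2 finish the proof. ∎

The element $K_{5/32}$ is nonconvex, as Theorem 3.3 requires. We now show that little more can be gained without changing which elements are adjacent.

Let $\Lambda$ be the lattice generated by the $z_i$. It has covolume $4$. We say that a mesh has *Kelvin connectivity* if there are a bijection $K\mapsto x_K$ from its elements to $\Lambda$ and a linear map $J$ such that

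- $x_{K+\gamma}=x_K+J\gamma$ for all $\gamma\in\Gamma$;
- $x_{K'}-x_K\in\{\pm z_i,\pm2e_m\}$ whenever $K$ and $K'$ share a face.

This class includes every periodic deformation of the truncated octahedral mesh. The period may be arbitrarily large, and the elements may be nonconvex and of unequal volume. The proof below is a calibration argument, in the spirit of Lawlor and Morgan [6].

**Theorem 4.2.** *Every mesh with Kelvin connectivity has $W\ge\sqrt3/2^{1/3}\approx1.3747$.*

*Proof.* The lattice $\Gamma$ has covolume $n_G$, and $J\Gamma$ has index $n_G$ in $\Lambda$. Hence $|\det J|=4$.

For a face $F$ between $K$ and $K'$, let $a_F$ be its area vector pointing into $K'$, and put $d_F=x_{K'}-x_K$. The function equal to $x_K-Jx$ on each element $K$ is $\Gamma$-periodic, so its distributional gradient has mean zero. Summing over the faces modulo $\Gamma$, this says that

$$\sum_Fd_Fa_F^T=n_GJ .$$

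Write $J=OS$, with $O$ orthogonal and $S$ positive definite. Then $\operatorname{tr}S\ge3\cdot4^{1/3}$.

Each of the vectors $\pm z_i$ and $\pm2e_m$ has the form $\frac12(\pm z_0\pm z_1\pm z_2\pm z_3)$. Moreover, $\sum_F|a_F\cdot\beta|=n_Gw(\beta)$ for every unit vector $\beta$. Since $|z_i|=\sqrt3$, we obtain

$$3\cdot4^{1/3}\le\frac1{n_G}\sum_Fd_F\cdot Oa_F\le\frac1{2n_G}\sum_{i=0}^3\sum_F|a_F\cdot O^Tz_i|\le2\sqrt3\,W.\qquad∎$$

The constant of Theorem 4.1 is thus within 0.72% of the infimum over this whole class.

### 4.2. A pattern with two convex elements

The triangular patterns in [10] consist of an element and its point reflection. For piecewise constants, a convex pattern of this kind also improves on the rhombic dodecahedron.

**Proposition 4.3.** *There is a mesh generated by two convex elements, each a point reflection of the other, with $W\approx1.3969$ and $N_0(k)<N_0^*(k)$ for all $k>0$.*

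*Proof.* We start from the Voronoi mesh of the hexagonal close packing. Its two cells are point reflections of each other. Each has the same volume and the same twelve facet areas as the rhombic dodecahedron of equal inradius. We measure area vectors in units of that facet area. In these units, the largest squared shadow of the rhombic dodecahedron is $10$.

Six of the area vectors are horizontal, with azimuths $60^\circ j$. Up to sign, the other six have vertical component $\sqrt{2/3}$ and horizontal component of length $1/\sqrt3$, with azimuths $30^\circ+60^\circ j$.

By symmetry we may take $\beta$ in the upper half-space, with azimuth in $[0^\circ,30^\circ]$. The horizontal vectors then contribute $(2,0,0)\cdot\beta$ to $w_K$. Among the upward vectors, only those at $210^\circ$, $150^\circ$ and $270^\circ$ can have a negative product with $\beta$. Their products are nondecreasing in that order.

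So $w_K(\beta)=v\cdot\beta$ for one of four vectors $v$. The squared lengths of their horizontal and vertical parts are

$$(4,\,6),\qquad(19/3,\,8/3),\qquad(9,\,2/3),\qquad(28/3,\,0).$$

Now apply the volume-preserving stretch that multiplies these two entries by $16\chi$ and $15\chi$, where $\chi^3=1/3840$. It preserves the symmetries and the possible sign patterns. The largest squared length becomes $154\chi$, so

$$(W/W_*)^6=15.4^3/3840\approx0.9511.$$

Both elements have the same volume and the same function $w_K$, so Proposition 3.1 holds with equality. ∎

### 4.3. Standard elements on unstructured meshes

By contrast, no periodic arrangement of the usual convex elements with equal volumes reaches $W_*$.

**Proposition 4.4.** *If all elements of a mesh are convex, have volume one and have at most six facets, then $W\ge3/2$. If they are all tetrahedra, then $W\ge\frac32\,3^{1/6}\approx1.8014$.*

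*Proof.* The mean of $|\beta\cdot n|$ over the unit sphere is $1/2$. The mean of $w_K$ is therefore a quarter of the surface area of $K$. Among convex polyhedra of unit volume with at most six facets, the cube has the least area, namely $6$. Among tetrahedra of unit volume, the regular one has the least area, namely $6\cdot3^{1/6}$ [2]. Finally, the maximum of $w$ is at least its mean. ∎

By Proposition 3.1, all such meshes are slower than the rhombic dodecahedral mesh for $p=0$ and every $k$. By Proposition 3.2, for each fixed $p$ they need at least 6.4% more iterations as $k\to\infty$. For tetrahedra the figure is 27.8%.

Table 2 compares several regular patterns. The entries not derived above follow from (1):

- The truncated octahedron $K_{1/8}$ has longest signed sum $(7,1,1)/8$.
- The right prism of height $h$ over a regular hexagon of side $a$ has largest squared shadow $4a^2h^2+27a^4/4$. At fixed volume this is least when $h^2=27a^2/8$.
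- The two tetrahedral meshes are cut out by planes $\zeta\cdot x\in\mathbb Z$. If their cells have volume $V$ before scaling, then $w(\beta)=V^{1/3}\sum_\zeta|\zeta\cdot\beta|$. The body-centered mesh has $\zeta=g_{ij}$ and $V=1/12$. The subdivided cube has $\zeta\in\{e_i\}\cup\{e_i-e_j:i<j\}$ and $V=1/6$.

| Generating pattern | $W$, exact | $W$ | $W/W_*$ |
|---|---|---|---|
| Nonconvex element $K_{5/32}$ | $2^{2/3}\sqrt{779}/32$ | 1.3845 | 0.983 |
| Two stretched close-packing cells | $W_*(15.4^3/3840)^{1/6}$ | 1.3969 | 0.992 |
| **Rhombic dodecahedron** | $\sqrt5/2^{2/3}$ | **1.4086** | **1.000** |
| Truncated octahedron | $2^{2/3}\sqrt{51}/8$ | 1.4170 | 1.006 |
| Regular hexagonal prism, best height | $2^{2/3}$ | 1.5874 | 1.127 |
| Cube | $\sqrt3$ | 1.7321 | 1.230 |
| Body-centered cubic tetrahedra | $\sqrt{20}/12^{1/3}$ | 1.9534 | 1.387 |
| Cube cut into six tetrahedra | $\sqrt{19}/6^{1/3}$ | 2.3988 | 1.703 |

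*Table 2. For each fixed $p$, the last column is a lower bound for $\liminf_{k\to\infty}N_p(k)/N_p^*(k)$. It is the exact limit for $p=0$ in the first six rows, and for every $p$ in the first, third and fourth rows. The best single convex element is in bold.*

## 5. Conclusions

We have determined the best convex one-element generating pattern in three dimensions for block Jacobi applied to upwind DG advection. For piecewise constants at every time step, and for every fixed degree at large time steps, it is the rhombic dodecahedron. Surface area measures the average shadow of an element, whereas the worst-case convergence rate depends on its largest shadow. The two quantities have different minimizers among parallelohedra.

Bending the faces of the truncated octahedron lowers the constant $W_*$ by a further 1.7%. No periodic mesh with Kelvin connectivity lowers it by as much as 2.5%.

The exact infimum for Kelvin connectivity remains open; it lies between $1.3747$ and $1.3846$. Our results also do not rank the elements for $p\ge1$ at a fixed time step, where the degree-three computations of [10] show that the order can change in the plane. Accuracy, GMRES and the Euler equations would each require a separate analysis.
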